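# Sequential Simulation in Local Differential Privacy Without Rejection Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joseph, Mao, Neel, and Roth showed that every fully interactive, $k$-compositional, $\varepsilon$-locally private protocol has an exact sequentially interactive simulation that is $3\varepsilon$-locally private and uses $O(k)$ times as many users. We give a short new proof, for all $\varepsilon>0$ and with the same constants for privacy and expected sample complexity.

Our simulation answers questions from a fixed public datum and corrects these answers at a bounded number of random times. Its analysis consists of one privacy calculation and one induction. It uses no posterior distributions, rejection sampling, or concentration inequalities, and its sample bound holds on every run.

## 1 Introduction

In the local model of differential privacy, an analyst learns about a population by asking users for randomized reports on their data. A *fully interactive* protocol may question the same user many times. A *sequentially interactive* protocol [4] questions each user at most once. Sequential protocols are easier to deploy and easier to prove lower bounds against, so it is useful to know what this restriction costs.

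Joseph, Mao, Neel, and Roth [6] answered this in terms of *compositionality*. An $\varepsilon$-private protocol is $k$-compositional if the privacy parameters of the questions put to any one user add up to at most $k\varepsilon$. Their main theorem [6, Theorem 3.6] turns such a protocol on $n$ users into a sequentially interactive $3\varepsilon$-private protocol with the same transcript distribution. The number $N$ of users that it needs satisfies
$$\mathbb E[N]\le n\Big(\frac{2e^\varepsilon\varepsilon}{1-e^{-\varepsilon}}\,k+1\Big),$$
and $N=O\big(nk+\sqrt{nk\log(1/\delta)}\big)$ with probability $1-\delta$. Here and below, $O(\cdot)$ treats $\varepsilon$ as bounded by a constant.

### 1.1 Our Results

We prove this theorem with a different simulation (Theorem 3.3).

**A Simpler Proof.** The original proof reproduces the conditional distribution of each answer given the past. That distribution is a ratio of two unknown expectations, and it is sampled by a rejection loop of unbounded length. The analysis needs lemmas on Bayesian resampling, private rejection sampling, and decomposition of randomizers. Bounding $N$ then takes a multiplicative Azuma inequality and a tail bound for sums of geometric variables.

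We instead track the joint probability of all of a user's answers. This is *linear* in the data distribution, so it can be built by adding up small corrections, each supplied by a single fresh user. The proof relies on no outside results.

**A Worst-Case Sample Bound.** The number of corrections is capped in advance, so $N=O(nk)$ always. This gives the high probability bound for every $\delta$, whereas the argument in [6, Appendix A.3] assumes $\delta\ge e^{-O(nk)}$. For large $\varepsilon$, our worst-case bound exceeds the expectation bound by a factor of about $6e^\varepsilon$.

### 1.2 Related Work

The closest work is [6], which contains the only earlier proof that we know of. Rejection sampling was used before it to simulate local randomizers by Kasiviswanathan et al. [8] and by Bassily and Smith [3]. Building on Balle et al. [2], Joseph et al. compare a randomizer with its behavior on a fixed datum, and magnify the difference so that a real user is seldom needed. We keep that idea, and the coefficient in our equation (2) has the form of their mixing weight.

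Two of our ingredients come from applied probability. The first is estimating a telescoping sum by one randomly chosen term; see McLeish [9], Rhee and Glynn [11], and, for stratified versions, Vihola [12]. Erlingsson et al. [5] use a related device in local privacy, where a user reports one randomly chosen change in her data. The second is adding a bit to a process to mark a component whose distribution is known. This is in the spirit of the splitting constructions of Athreya and Ney [1] and Nummelin [10].

Joseph et al. also show that the factor $k$ is necessary up to logarithms, and they study hypothesis testing. Joseph, Mao, and Roth [7] later separated full and sequential interactivity exponentially. We do not reprove those results.

## 2 Preliminaries

Users hold independent draws from an unknown distribution $\mathcal D$ on a domain $\mathcal X$.

**Definition 2.1.** A *randomizer* $R$ assigns to each $x\in\mathcal X$ a distribution $R(\cdot\mid x)$ on messages. Its *cost* is the least $\alpha$ such that $R(y\mid x)\le e^\alpha R(y\mid x')$ for all $x,x',y$.

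**Definition 2.2.** A *protocol* repeatedly selects a user and a randomizer (the *question*), based on the transcript so far, until it halts. The selected user applies the randomizer to her datum and publishes the result (the *answer*). The protocol is *$\varepsilon$-locally private* if changing one user's datum changes the probability of any set of transcripts by a factor of at most $e^\varepsilon$. It is *sequentially interactive* if it never selects a user twice.

**Definition 2.3.** An $\varepsilon$-locally private protocol is *$k$-compositional* if, with probability one, the questions put to each user have total cost at most $k\varepsilon$.

A protocol's own coins are public, so we may fix the coins of the protocol being simulated. We write the proof for countable message spaces; Remark 3.4 gives the reading for general ones. A randomizer of finite cost has the same support on every input. Hence the same partial transcripts have positive probability on every dataset, and we call these *possible*.

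Throughout, $\varepsilon>0$ and
$$\lambda=e^\varepsilon,\qquad \theta=1-e^{-\varepsilon}\le\min(1,\varepsilon).$$

## 3 From Full to Sequential Interactivity by Additive Corrections

Let $\mathcal A$ be a $k$-compositional $\varepsilon$-locally private protocol on $n$ users, and fix any public datum $x_0\in\mathcal X$. We replace each user by a *stand-in*, a public procedure that answers from $x_0$ and occasionally lets a fresh user overrule it. The construction rests on two ideas.

1. **Random Corrections.** We view the likelihood ratio between a real user and $x_0$ as a function $\ell_s$ of the privacy cost $s$ spent so far. Its change over an interval of length $\eta$ is the average of $\eta\ell'_\tau$ at a uniformly random point $\tau$ of that interval. One correction per interval therefore suffices, however many questions the interval contains.

2. **A Reserve of Known Probability.** A bit $b$ marks an event of fixed probability $c$ on which the answers are distributed exactly as those of $x_0$. Fresh users are called only on this event. Its probability is known, so a user can add a prescribed amount to the likelihood ratio without any normalization.

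### 3.1 Step 1: The Likelihood Ratio on a Privacy Clock

A *history* $h=(R_1,y_1,\dots,R_t,y_t)$ lists one user's questions and answers in a possible partial transcript. Let $\varepsilon_m$ be the cost of $R_m$, and define
$$P_0(h)=\prod_{m\le t}R_m(y_m\mid x_0),\qquad L_t(x)=\prod_{m\le t}\frac{R_m(y_m\mid x)}{R_m(y_m\mid x_0)},\qquad L_0=1.$$
Changing this user's datum from $x'$ to $x$ multiplies the probability of the partial transcript by $L_t(x)/L_t(x')$. The privacy of $\mathcal A$ and the definition of cost therefore give
$$L_t(x)\le\lambda L_t(x'),\qquad e^{-\varepsilon_t}\le L_t(x)/L_{t-1}(x)\le e^{\varepsilon_t}.\tag{1}$$

Let question $t$ occupy the time interval $[s_{t-1},s_t)$, where $s_t=\varepsilon_1+\dots+\varepsilon_t$. Questions of cost zero take no time and do not change $L$. For the others, interpolate by
$$\ell_{s_{t-1}+u}=L_{t-1}+\frac{1-e^{-u}}{1-e^{-\varepsilon_t}}\,(L_t-L_{t-1}),\qquad 0\le u\le\varepsilon_t.\tag{2}$$
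Then $\ell_s$ is continuous and piecewise smooth in $s$. Write $\ell'_s$ for its right derivative. For $s\in[s_{t-1},s_t)$ and all $x,x'$ we have
$$\ell_s(x)\le\lambda\,\ell_s(x'),\qquad 1/\lambda\le\ell_s(x)\le\lambda,\tag{3}$$
$$-\ell_s(x)\le\ell'_s(x)\le\lambda,\tag{4}$$
$$\sum_{y_t}R_t(y_t\mid x_0)\,\ell'_s(x)=0.\tag{5}$$

For (3), note that $\ell_s$ is a convex combination of $L_{t-1}$ and $L_t$, and that $\ell_s(x_0)=1$. For (4), the bounds (1) give
$$\ell_s+\ell'_s=\frac{L_t-e^{-\varepsilon_t}L_{t-1}}{1-e^{-\varepsilon_t}}\ge0,\qquad \ell'_s=e^{-u}\,\frac{L_t-L_{t-1}}{1-e^{-\varepsilon_t}}\le L_t\le\lambda .$$
Finally, (5) holds because $\sum_{y_t}R_t(y_t\mid x_0)L_t=L_{t-1}$.

### 3.2 Step 2: A Stand-In for One User

Set
$$c=\frac1{6\lambda},\qquad a=\frac1{8\lambda^2},\qquad \eta=\frac{\theta}{12\lambda^2},\qquad J=\lceil k\varepsilon/\eta\rceil .$$

> **Algorithm 1: StandIn**
>
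> *Initialization.* Set $b=0$ with probability $c$, and $b=1$ otherwise. For $j=0,\dots,J-1$, independently draw a *tick* $\tau_j$ uniformly from $[j\eta,(j+1)\eta)$.
>
> *On receiving question $R_t$:*
>
> 1. Draw a provisional answer $y\sim R_t(\cdot\mid x_0)$.
> 2. For each tick $\tau_j\in[s_{t-1},s_t)$, in order, do one of the following.
>    - If $b=0$, call a fresh user $x\sim\mathcal D$. She publishes a draw from the distribution $Q(\cdot\mid x)$ in (6), which replaces $(y,b)$.
>    - Otherwise, keep $y$ and reset $b$ to $0$ with probability $a$.
> 3. Answer $y_t=y$.

To define $Q$, write $\sigma=j\eta$, $\tau=\tau_j$, and $r=R_t(\cdot\mid x_0)$. Then
$$
\begin{aligned}
Q(y,0\mid x)&=\frac{r(y)}c\Big(c-a\big(\ell_\sigma(x)-c\big)\Big),\\
Q(y,1\mid x)&=\frac{r(y)}c\Big(a\big(\ell_\sigma(x)-c\big)+\eta\,\ell'_\tau(x)\Big).
\end{aligned}\tag{6}
$$
Here $y$ ranges over the support of $r$, and $\ell$ is computed from the stand-in's earlier answers together with $y_t=y$. The term $\eta\ell'_\tau$ is the correction. The terms containing $a$ will cancel the effect of the resets.

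**Lemma 3.1.** *$Q$ is a randomizer of cost at most $3\varepsilon$.*

*Proof.* By (5), the numbers in (6) sum to one. Fix $y$. Up to positive factors that do not depend on $x$, they equal, respectively,
$$G(x)=1-\tfrac{3}{4\lambda}\big(\ell_\sigma(x)-c\big)\qquad\text{and}\qquad F(x)=\ell_\sigma(x)-c+\tfrac23\theta\,\ell'_\tau(x).$$
It suffices to show that $G(x)\le\lambda^3G(x')$ and $F(x)\le\lambda^3F(x')$ for all $x,x'$. Since $\lambda>1$, the case $x=x'$ then also gives nonnegativity. Let $v=\ell_\sigma(x')$, so that $1/\lambda\le v\le\lambda$.

By (3), we have $G(x')\ge\frac14$ and $\ell_\sigma(x)\ge v/\lambda$. Hence
$$G(x)-G(x')\le\tfrac3{4\lambda}\theta v\le\tfrac34\varepsilon\le3\varepsilon\,G(x'),$$
which suffices because $1+3\varepsilon\le\lambda^3$.

By (4), we have $\ell'_\tau(x)\le\lambda\le\lambda^2v$ and $-\ell'_\tau(x')\le\ell_\tau(x')\le v+\eta\lambda\le\frac98v$. Hence
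$$F(x)\le\lambda v+\tfrac34\theta\lambda^2v-c=\frac{\lambda+3\lambda^2}{4}\,v-c,\qquad F(x')\ge v-\tfrac34\theta v-c=\frac{\lambda+3}{4\lambda}\,v-c.$$
Using $v\ge1/\lambda$, we conclude that
$$\lambda^3F(x')-F(x)\ \ge\ \frac{\lambda^3-\lambda}4\,v-\frac{\lambda^3-1}{6\lambda}\ \ge\ \frac{(\lambda-1)^2(\lambda+2)}{12\lambda}\ \ge\ 0.\qquad\blacksquare$$

Every answer of a stand-in lies in the support of its question. So when stand-ins take part in $\mathcal A$, the transcript remains possible and the bounds of Step 1 continue to apply.

### 3.3 Step 3: An Invariant

Consider one participant in $\mathcal A$. Fix all data and coins used by the other $n-1$ participants, each of whom may be a real user or a stand-in. The next question to our participant, or the decision to halt, is now a function of her previous answers.

Write $\bar\ell_s=\mathbb E_{x\sim\mathcal D}[\ell_s(x)]$. For the analysis only, we follow the last question by a dummy question that has one possible answer and occupies all remaining time. During it $\ell$ is constant, so (3)–(5) still hold, and its ticks cannot affect any real answer.

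**Lemma 3.2.** *The stand-in's answers have the same joint distribution as those of a real user $x\sim\mathcal D$. Moreover, each tick finds $b=0$ with probability $c$.*

*Proof.* The *state* at time $s$ is the pair $(h,b)$ after all ticks before $s$ have been processed. Here $h$ includes the question in progress at time $s$ and its provisional answer. Define the *weight* of a state $(h,b)$ to be its probability divided by $P_0(h)$. Between ticks, the stand-in only appends answers drawn from $R_t(\cdot\mid x_0)$, and this leaves weights unchanged.

We claim that at each time $\sigma=j\eta$ with $0\le j\le J$, and for every $h$,
$$(h,0)\text{ has weight }c\qquad\text{and}\qquad(h,1)\text{ has weight }\bar\ell_\sigma-c.\tag{7}$$
This holds at time $0$, since $\ell_0=1$. Assume it holds at time $\sigma=j\eta$, and condition on $\tau_j=\tau$. The tick is independent of the state at time $\sigma$, so the weights just before the tick are still given by (7).

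Write the history at the tick as $h=(g,R_t,y)$, where $g$ consists of the completed questions and their answers. Summing over provisional answers, the probability of reaching the tick with $g$ and with $b=0$ is $cP_0(g)$. Since $P_0(h)=P_0(g)r(y)$, the fresh user contributes weight $c\,\mathbb E_x[Q(y,b\mid x)]/r(y)$ to the state $(h,b)$. Adding the contribution from the states that had $b=1$, the weights after the tick are
$$
\begin{aligned}
(h,0):&\quad \big[c-a(\bar\ell_\sigma-c)\big]+a(\bar\ell_\sigma-c)=c,\\
(h,1):&\quad \big[a(\bar\ell_\sigma-c)+\eta\bar\ell'_\tau\big]+(1-a)(\bar\ell_\sigma-c)=\bar\ell_\sigma+\eta\bar\ell'_\tau-c.
\end{aligned}
$$
These weights persist until time $\sigma+\eta$. Now fix a history at that time and average over $\tau$. Since
$$\bar\ell_\sigma+\int_\sigma^{\sigma+\eta}\bar\ell'_\tau\,d\tau=\bar\ell_{\sigma+\eta},$$
we obtain (7) at time $\sigma+\eta$, completing the induction.

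By time $J\eta\ge k\varepsilon$, every real question has received its final answer. Adding the two weights in (7), a complete history $h$ has probability
$$P_0(h)\,\bar\ell_{J\eta}=\mathbb E_{x\sim\mathcal D}\Big[\prod_tR_t(y_t\mid x)\Big],$$
which is its probability for a real user. Finally, by (7), tick $j$ finds $b=0$ with probability $\sum_h cP_0(h)=c$, where the sum is over histories at time $j\eta$. $\blacksquare$

### 3.4 Assembling the Complete Simulation

Let $\mathsf{Sim}(\mathcal A)$ run $\mathcal A$ with $n$ independent stand-ins in place of its users and output the resulting transcript of $\mathcal A$. Let $N$ be the number of fresh users called.

**Theorem 3.3.** *Let $\mathcal A$ be a fully interactive, $k$-compositional, $\varepsilon$-locally private protocol on $n$ users. Then:*

1. *$\mathsf{Sim}(\mathcal A)$ is sequentially interactive.*
2. *$\mathsf{Sim}(\mathcal A)$ is $3\varepsilon$-locally private, even when all messages and all coins of the stand-ins are published.*
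3. *For every $\mathcal D$, its output has exactly the distribution of the transcript of $\mathcal A$.*
4. *Its sample complexity satisfies*
$$\mathbb E[N]\le n\Big(\frac{2e^\varepsilon\varepsilon}{1-e^{-\varepsilon}}\,k+1\Big)\qquad\text{and, on every run,}\qquad N\le n\Big\lceil\frac{12e^{2\varepsilon}\varepsilon}{1-e^{-\varepsilon}}\,k\Big\rceil=O(nk).$$

*Proof.* **1. Interactivity.** Every call goes to a fresh user.

**2. Privacy.** Given the stand-ins' coins, the probability of a sequence of messages is a product with one factor $Q(y,b\mid x)$ for each user called. Each $Q$ is determined by those coins and the earlier messages. Changing one datum affects at most one factor, and by Lemma 3.1 changes it by a ratio of at most $e^{3\varepsilon}$.

**3. Transcripts.** Replace the users by stand-ins one at a time. Given the data and coins of the other participants, the transcript is a function of the replaced participant's answers. By Lemma 3.2, no replacement changes its distribution.

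**4. Sample Complexity.** Each stand-in has $J$ ticks and calls at most one user per tick, so $N\le nJ$. By Lemma 3.2, each tick calls a user with probability at most $c$. Since $c/\eta=2\lambda/\theta$,
$$\mathbb E[N]\le ncJ\le n\Big(\frac{2\lambda\varepsilon}{\theta}\,k+c\Big),$$
and $c<1$. $\blacksquare$

Joseph et al. state part 3 for an auxiliary experiment that redraws a user's datum from its posterior before each question. The two statements agree, because in that experiment each answer has, by construction, the same conditional distribution given the past as it does in $\mathcal A$.

**Remark 3.4 (General message spaces).** Read $R(y\mid x)/R(y\mid x_0)$ as a jointly measurable density, weights as densities with respect to $P_0$, and sums as integrals. For each pair $x,x'$, the relations in Step 1 then hold outside a $P_0$-null set of histories. Where (6) fails to define a distribution, let the user answer as $x_0$ would. A stand-in avoids null sets almost surely, since each of its answers has a density with respect to $R_t(\cdot\mid x_0)$. The proof is otherwise unchanged.

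**Remark 3.5 (Average compositionality).** Suppose only that the costs of all questions to all users sum to at most $nk\varepsilon$, and let each stand-in draw ticks for as long as it is questioned. Parts 1–3 hold as before. A stand-in whose questions have total cost $S$ calls at most $\lceil S/\eta\rceil$ users, so $N\le n(k\varepsilon/\eta+1)=O(nk)$ on every run.

## References

[1] K. B. Athreya and P. Ney. A new approach to the limit theory of recurrent Markov chains. *Transactions of the AMS* 245:493–501, 1978.

[2] B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

[3] R. Bassily and A. Smith. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.

[4] J. C. Duchi, M. I. Jordan, and M. J. Wainwright. Local privacy and statistical minimax rates. *FOCS*, 2013.

[5] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta. Amplification by shuffling: From local to central differential privacy via anonymity. *SODA*, 2019. arXiv:1811.12469.

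[6] M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019. arXiv:1904.03564.

[7] M. Joseph, J. Mao, and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020. arXiv:1907.00813.

[8] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing* 40(3), 2011.

[9] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17(4), 2011.

[10] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43:309–318, 1978.

[11] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5), 2015.

[12] M. Vihola. Unbiased estimators and multilevel Monte Carlo. *Operations Research* 66(2), 2018. arXiv:1512.01022.
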